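# Free Energy and Decoupling of the Linear Model with Mismatched Markov or Hidden Markov Signal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting free energy of the random linear model when the source is any stationary ergodic process of finite power and the estimator postulates a Markov or hidden Markov prior and a noise variance, neither of which need be correct. The limit is a Parisi-type formula, valid at every load and noise level. For bounded alphabets and away from first-order transitions, we also find the mean square error (MSE) of the posterior mean estimator and prove a decoupling principle. These results concern the unperturbed posterior and hold whether or not replica symmetry is broken. The decoupled channel carries the whole source process through hierarchical Gaussian noise, which in the matched case is white noise. The results replace and correct the single-symbol replica predictions of Truong.

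## I. Introduction

In compressed sensing and multiuser detection, a signal $X\in\mathbb R^n$ is recovered from a proportional number of noisy linear measurements. The receiver forms a posterior from a prior and a noise variance of its own choice. Truong [1] studied this problem for Markov and hidden Markov priors, assuming self-averaging, the replica trick, an exchange of limits and replica symmetry. Claims 1–3 of [1] give single-symbol expressions for the free energy and for the joint moments of the signal, a posterior sample and the posterior mean.

We treat these quantities without those assumptions. Our decoupled channel acts on the whole process, and it allows replica symmetry breaking. The first difference is a correction: the formulas of [1] fail already for a matched binary Markov chain.

### A. Related Work

The replica-symmetric predictions for i.i.d. priors are due to Tanaka [2] and Guo and Verdú [3]. Bereyhi, Müller and Schulz-Baldes [4] predicted a symmetry-breaking form of decoupling, and Takeda and Kabashima [5] applied the replica method to correlated signals. The matched formula was proved for i.i.d. or blockwise i.i.d. priors in [6], [7]. Mismatch was treated rigorously in [8] for log-concave posteriors, which are replica symmetric.

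Free energies with symmetry breaking were recently identified for perceptrons [9], [10], non-convex vector spin glasses [11] and the Hopfield model [12], with product or spherical reference measures. We know of no earlier rigorous result on the mismatched free energy for hidden Markov priors, or on the MSE of a mismatched posterior mean in this model without replica symmetry.

Our free energy proof uses Guerra's interpolation [14], the Aizenman–Sims–Starr scheme [15] and Panchenko's ultrametricity theorem [16]. The Poissonized rows, and the identification of cavity covariances by restoring two rows, appear in [9]. Proposition 9 is a cascade version, for quadratic loss, of [13, Prop. 3.5]. The convexity in Lemma 5 appears in [12, Lemma 2.3].

### B. Main Contributions

- Theorem 1 gives the mismatched free energy for all parameters and proves that it is self-averaging.
- Theorem 2 gives the MSE of the mismatched posterior mean.
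- Theorem 3 proves decoupling under mismatch, for all joint moments when the postulated alphabet is binary and for low powers of the posterior mean otherwise.
- Theorem 4 proves decoupling of all joint moments in the matched case.

A free energy formula controls one posterior sample, whereas the posterior mean involves several. We bridge this gap by observing that the measurement noise acts on the signal as an i.i.d. Gaussian field. The joint law of this field and one sample determines the moments in Theorems 2 and 3.

### C. Paper Organization

Section II describes the model, Section III states the results, Section IV compares them with [1], and Section V proves them. The appendices prove three lemmas and treat non-Gaussian matrices.

### D. Notation

Logarithms are natural and $|\cdot|$ is the Euclidean norm. Brackets $\langle\cdot\rangle$ denote Gibbs or posterior averages, and superscripts label independent samples (replicas). "Whp" means with probability tending to one. Constants $C$ do not depend on $n$.

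A *path* is a bounded nondecreasing function $[0,1)\to[0,\infty)$, and $\mathcal Q_r$ is the set of paths bounded by $r$. Integrals of paths are over $[0,1)$.

## II. Problem Setting

The model is
$$Y=\Phi X+W,\qquad \Phi=AS^{1/2},\qquad S=\operatorname{diag}(S_1,\dots,S_n),$$
where $A,S,W,X$ are independent and satisfy the following.

1. $A$ is $m\times n$ with i.i.d. $\mathcal N(0,1/m)$ entries, and $n/m\to\beta\in(0,\infty)$.
2. The $S_i$ are i.i.d., positive and integrable.
3. $W\sim\mathcal N(0,I_m)$.
4. $(X_i)$ is stationary and ergodic, with $\mathbb EX_1^2<\infty$.

### A. Posterior Mean Estimation

The estimator postulates a noise variance $\sigma^2>0$ and a probability measure $q_n$ on $\mathbb R^n$. For a candidate signal $x$, put
$$v=S^{1/2}(X-x),\qquad y=Y-\Phi x=W+Av,\qquad R_{ll'}=v^l\cdot v^{l'}/n .$$
The postulated posterior is proportional to $e^{-|y|^2/2\sigma^2}q_n(dx)$. Its mean is $[X]_q$, and $\tilde X$ denotes a sample from it. The model is *matched* if $\sigma=1$ and $q_n$ is the law of $X$. We always assume the following.

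**(M)** There are $g\ge0$, $c\in(0,1]$ and $B_0$ with this property for all $n_1,n_2\ge1$. Restrict $q_{n_1+g+n_2}$ to the event that the $g$ middle letters lie in $[-B_0,B_0]$. Then its marginal on the other letters is at least $c\,q_{n_1}\otimes q_{n_2}$.

Every hidden Markov prior with a finite, irreducible, aperiodic hidden chain satisfies (M), whatever its initial and emission laws. Indeed, choose $g$ so that the $(g+1)$-step transition matrix is positive, and $B_0$ so that every emission law gives $[-B_0,B_0]$ mass at least $1/2$. Markov priors are the case of deterministic emissions.

After enlarging $B_0$, iteration of (M) gives $q_n([-B_0,B_0]^n)\ge c_1^n$ for some $c_1>0$. If the postulated alphabet is bounded, we take $B_0$ to be a bound for it. Put $V_i=\sqrt{S_i}(|X_i|+B_0)$.

For decoupling we use a stronger condition.

**(M+)** The postulated alphabet is bounded, and $c\,q_{n_1}\otimes q_{n_2}\le q_{n_1+n_2}\le c^{-1}q_{n_1}\otimes q_{n_2}$.

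This holds if the emissions are bounded and the finite hidden chain has positive initial and transition probabilities.

### B. Free Energy and Ruelle Cascades

The free energy is
$$\mathcal F_n=\frac m{2n}\log(2\pi\sigma^2)-\frac1n\log Z_n,\qquad Z_n=\int e^{-|y|^2/2\sigma^2}q_n(dx).$$
A set of candidates is *negligible* if, for some $a>0$, its posterior mass is whp at most $e^{-an}$. A function of $x$ *concentrates at* $t$ if, for each $\epsilon>0$, the set where it differs from $t$ by more than $\epsilon$ is negligible.

Let $p$ be a step path, equal to $p_j$ on $[\zeta_j,\zeta_{j+1})$, where $0=\zeta_0<\dots<\zeta_{J+1}=1$. Let $(w_\alpha)_{\alpha\in\mathbb N^J}$ be the Ruelle probability cascade with parameters $\zeta_1,\dots,\zeta_J$. Attach independent centered Gaussian vectors to the vertices of the tree, with covariance $p_0I$ at the root and $(p_j-p_{j-1})I$ at depth $j$. Let $h_\alpha$ be their sum along the branch to $\alpha$, and let $\alpha\wedge\alpha'$ be the depth of the last common vertex. For a finite measure $\mu$, define
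$$\psi(\mu;p,\lambda)=\mathbb E\log\sum_\alpha w_\alpha\int e^{h_\alpha\cdot v+(\lambda-p_J/2)|v|^2}\mu(dv).$$

For continuous $f$ with $-C(1+|h|^2)\le f(h)\le C(1+|h|)$, set $f_J=f$ and
$$f_{j-1}(h)=\zeta_j^{-1}\log\mathbb E\exp\big(\zeta_jf_j(h+\sqrt{p_j-p_{j-1}}\,z)\big),\qquad z\sim\mathcal N(0,I).\tag{1}$$
We use three published facts. The first two are conditional on the root vector $h_0$; see [17, Secs. 2.3, 3.4 and Thm. 4.4] and [18, Secs. 14.2–14.3].

**(F1)** $\log\sum_\alpha w_\alpha e^{f(h_\alpha)}$ has mean $f_0(h_0)$, and its variance is bounded in terms of $(\zeta_j)$ only.

**(F2)** Sample leaves with weights proportional to $w_\alpha e^{f(h_\alpha)}$, and average over the cascade. The law of $(\alpha^l\wedge\alpha^{l'})$ does not depend on $f$, and $\mathbb P(\alpha^1\wedge\alpha^2=j)=\zeta_{j+1}-\zeta_j$. The partial sums $h_j$ along a sampled branch form a Markov chain, whose Gaussian transitions are reweighted by $e^{\zeta_j(f_j(h_j)-f_{j-1}(h_{j-1}))}$. Given $\alpha^1\wedge\alpha^2=j$, the two chains have this law, agree up to step $j$, and then continue independently.

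**(F3)** ([16], [17, Secs. 2.4–2.5].) Let $(R_{ll'})$ be a bounded, jointly exchangeable, positive semidefinite array with constant diagonal $r$. Suppose that, for all $j\ge1$ and all bounded continuous functions $F$ of the overlaps of $N$ replicas,
$$N\,\mathbb E[FR_{1,N+1}^j]=\mathbb EF\;\mathbb ER_{12}^j+\sum_{l=2}^N\mathbb E[FR_{1l}^j].\tag{2}$$
Then the quantile function $\rho$ of $R_{12}$ belongs to $\mathcal Q_r$. The off-diagonal array is the limit in law of the cascade arrays $(\rho'_{\alpha^l\wedge\alpha^{l'}})$ as step paths $\rho'$ tend to $\rho$ in $L^1$.

By (F1), $\psi$ is additive over product measures. For compactly supported $\mu$, Gaussian integration by parts shows that its derivative along the segment from $(p,\lambda)$ to $(p',\lambda')$ is
$$\mathbb E\big\langle(\lambda'-\lambda)|v^1|^2-\tfrac12(p'-p)_{\alpha^1\wedge\alpha^2}\,v^1\cdot v^2\big\rangle.\tag{3}$$
By (F2), $\psi$ is therefore Lipschitz on $L^1\times\mathbb R$ with constant $\sup|v|^2$, so it extends to all paths. Also
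$$\psi\big(\mu;p',\lambda-\tfrac12\|p-p'\|_\infty\big)\le\psi(\mu;p,\lambda).\tag{4}$$

## III. Main Results

### A. Results for Mismatched Priors

For $r\ge0$, $\rho\in\mathcal Q_r$ and $0\le t\le r$, define
$$D(t)=\sigma^2+\beta\int_0^1\big(r-\max\{t,\rho(u)\}\big)du,\qquad \xi=\frac1{D(0)},$$
$$\Gamma(t)=\xi^2+\beta\int_0^t\frac{ds}{D(s)^2},\qquad p=\Gamma\circ\rho,\qquad H_r(\rho)=\frac12\int_0^r\frac{dt}{D(t)}.$$
For a step path $\rho$ and $\lambda\in\mathbb R$, the *decoupled posterior* is the random probability measure proportional to
$$\sum_\alpha w_\alpha\,e^{h_\alpha\cdot v+(\lambda-p_J/2)|v|^2}\,q_n(dx).\tag{5}$$
It does not involve $A$. Let $\Psi(p,\lambda)\in(-\infty,\infty]$ be the limit of $1/n$ times the expected logarithm of the total mass of (5). The limit exists by Lemma 6. Set
$$\mathcal P(r,\rho,\lambda)=\Psi(p,\lambda)-\lambda r+\frac12\int p\rho-\frac{\xi}{2\beta}-H_r(\rho).\tag{6}$$
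Let $\mathcal P(r)$ be the infimum of (6) over step paths $\rho\in\mathcal Q_r$ and $\lambda\in\mathbb R$.

**Theorem 1.** Under (M), for all $\beta,\sigma>0$,
$$\mathcal F_n\longrightarrow\mathcal F_q=\frac1{2\beta}\log(2\pi\sigma^2)-\max_{r\ge0}\mathcal P(r)\qquad\text{in }L^1.$$
The candidates whose distortion $R_{11}$ lies outside a given neighborhood of the maximizers form a negligible set. In the matched case, $\frac1nI(X;Y\mid\Phi)\to\mathcal F_q-\frac1{2\beta}\log(2\pi e)$.

If the postulated alphabet is bounded, the same holds when the $\sqrt mA_{ki}$ are i.i.d. with any fixed law of mean zero, variance one and finite moments of all orders.

In the next two theorems, *assume that $\mathcal P$ has a unique maximizer $r_*$*. This excludes first-order transitions. Let $(\rho^{(k)},\lambda^{(k)})$ be any minimizing sequence for $\mathcal P(r_*)$.

**Theorem 2.** If the postulated alphabet is bounded, then $\mathcal E=\lim_k\int\rho^{(k)}$ exists, and
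$$\frac1n\mathbb E\big|S^{1/2}(X-[X]_q)\big|^2\to\mathcal E,\qquad \frac1n\mathbb E\big|S^{1/2}(\tilde X-[X]_q)\big|^2\to r_*-\mathcal E .$$

For integers $j,l\ge0$ and a continuous function $\phi$ with $\mathbb E|\phi(X_1,S_1)|<\infty$, define the joint moment
$$\mathsf M_n=\frac1n\sum_{i=1}^n\mathbb E\big[\phi(X_i,S_i)\,\tilde X_i^{\,j}\,[X_i]_q^{\,l}\big].$$
Let $\mathsf M_n^{(k)}$ be the same quantity with the sample and the mean taken from (5), with parameters $(r_*,\rho^{(k)},\lambda^{(k)})$.

**Theorem 3.** Assume (M+). Suppose that the postulated alphabet has two letters, or that $l\le1$, or that $j+l\le3$. Then $\mathsf M_n$ converges, and
$$\lim_{k\to\infty}\limsup_{n\to\infty}|\mathsf M_n-\mathsf M_n^{(k)}|=0 .$$

In particular, this gives the unweighted MSE. For binary alphabets it gives the whole limiting law of $(X_i,\tilde X_i,[X_i]_q)$ at a uniformly chosen site.

### B. Results for Matched Priors

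In the matched model, let $\mathcal I(s)$ be the limiting mutual information from Theorem 1 when $S$ is replaced by $sS$. It is concave in $s$ [20], so it is differentiable at all but countably many power levels.

**Theorem 4.** Suppose that the model is matched, (M+) holds, and $\mathcal I$ is differentiable at $1$. Then $\eta=1-2\beta\mathcal I'(1)$ is positive. Extend $(X,S)$ to a two-sided process, and let
$$U_i=\sqrt{S_i}X_i+\eta^{-1/2}z_i,\qquad i\in\mathbb Z,$$
with independent standard Gaussian $z_i$. Then, for all $j,l$,
$$\mathsf M_n\to\mathbb E\Big[\phi(X_0,S_0)\;\mathbb E[X_0^j\mid U,S]\;\mathbb E[X_0\mid U,S]^l\Big],$$
and $\eta^{-1}=1+\beta\,\mathbb E[S_0\operatorname{Var}(X_0\mid U,S)]$.

## IV. Examples and Comparison with the Replica Prediction

### A. Constant Paths

If $\rho$ is constant, put $\eta^{-1}=1+\beta\rho$. Then $\xi^{-1}=\sigma^2+\beta(r-\rho)$ and $p=\xi^2/\eta$. For $\lambda=(p-\xi)/2$, (5) is the posterior of a white Gaussian channel with true noise variance $1/\eta$ and postulated noise variance $1/\xi$. These are the two parameters of [1], [3].

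### B. Binary-valued Markov Prior

Let $X$ be the symmetric chain on $\{\pm1\}$ with flip probability $a\in(0,1)\setminus\{1/2\}$. Take the matched model with $S_i\equiv s$. In [1] the scalar decoder is told the previous letter. The predicted MSE is therefore at most $4a(1-a)<1$, and the predicted value of $\mathcal F_q-\frac1{2\beta}\log(2\pi e)$ is
$$I(X_1;U_1\mid X_0)+\frac{\eta-1-\log\eta}{2\beta}\le2a(1-a)s+O(s^2),$$
since every fixed point has $1-\eta\le\beta s$.

By Theorem 4, for all but countably many $s$ the true MSE is $e(s)=\mathbb E\operatorname{Var}(X_0\mid U)$, and $\mathcal I'(s)=\eta e(s)/2$. Revealing $X_{-L},X_L$ and using the Markov property gives
$$\liminf_{s\to0}e(s)\ge\mathbb E\operatorname{Var}(X_0\mid X_{-L},X_L).$$
The right side tends to $1$ as $L\to\infty$. Hence $e(s)\to1$ and $\mathcal I(s)=s/2+o(s)$. Claims 1 and 2 of [1] thus both fail at small $s$.

### C. Other Priors and Limitations

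Theorem 1 covers the Bernoulli–Gaussian hidden Markov prior of [1]. Periodic chains and Gauss–Markov processes are allowed as true sources, but (M) does not cover them as postulated priors. Theorem 3 leaves the remaining moments open for non-binary mismatched priors.

## V. Proofs of Main Results

We first state four lemmas. We then prove matching bounds on the free energy and deduce the other theorems.

### A. Preliminary Results

**Lemma 5.** Let $\rho\in\mathcal Q_r$ and $p^0=p-\xi^2$.

(a) $H_r(\rho')\ge H_r(\rho)+\frac12\int p^0(\rho'-\rho)$ for all $\rho'\in\mathcal Q_r$.

(b) $\sigma^2\Gamma(r)-\xi=\beta\int p\rho-\beta r(\Gamma(r)-\sigma^{-2})$.

(c) Replacing $(r,\rho)$ by $(r',\rho')$ changes $\xi$, $H$ and, in supremum norm, $p$ by at most $C(1+r)(|r-r'|+\|\rho-\rho'\|_\infty)$.

*Proof.* Let $\tilde D$ correspond to $\rho'$. Convexity of the maximum gives $D(t)-\tilde D(t)\ge\beta\int1_{\{\rho>t\}}(\rho'-\rho)$. Insert this into $1/\tilde D\ge1/D+(D-\tilde D)/D^2$ and integrate to get (a).

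The function $-D'/\beta$ is the distribution function of $\rho$. Hence
$$\beta\int p\rho=\beta r\Gamma(r)+\int_0^rD'\,(t\Gamma)'\,dt=\beta r\Gamma(r)+\big[D\Gamma-\beta t/D\big]_0^r,$$
which is (b). Part (c) follows from $D\ge\sigma^2$ and the Lipschitz dependence of $D$ on $(r,\rho)$. ∎

In (5), write $h_\alpha=\xi z+h^0_\alpha$, where $z\sim\mathcal N(0,I_n)$ and $h^0$ has path $p^0$. Let
$$T=\sum_i\varphi(X_i,S_i,z_i,x_i),\qquad|\varphi|\le1.$$
Multiply (5) by $e^{\gamma T}$, and let $\psi_n(\gamma)$ be the conditional expectation, given $(X,S,z)$, of the logarithm of its mass.

**Lemma 6.** (a) The limit $\Psi^\gamma=\lim\mathbb E\psi_n(\gamma)/n$ exists in $(-\infty,\infty]$. If it is finite, then $\psi_n(\gamma)/n\to\Psi^\gamma$ in $L^1$. The limits $\Psi_B$ obtained at $\gamma=0$ by restricting $q_n$ to $[-B,B]^n$, $B\ge B_0$, increase to $\Psi=\Psi^0$.

(b) Under (M+), the expected decoupled average of $T/n$ has a limit $\bar T$, and
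$$\Psi^\gamma\le\Psi+\gamma\bar T+C|\gamma|^{1+\delta_0/2}\qquad(|\gamma|\le1).$$
Here $C$ and $\delta_0>0$ depend only on $c$. If $J=0$, then every sum $\sum_i\varphi_i(x_i)$ with $|\varphi_i|\le1$ has variance at most $2n^{2-\delta_0}$ under (5), for any value of the field.

A *system* is a random Gibbs measure whose configurations carry vectors $v\in\mathbb R^n$ with $R_{11}\le\bar R$, for a fixed $\bar R\ge1$. A *row* is an independent field $y_k(v)=bW_k+\sqrt{\beta/n}\,G_k\cdot v$, with $b\in\{0,1\}$ and $(W_k,G_k)$ standard Gaussian. Adding it multiplies the weights by $e^{-y_k^2/2\sigma^2}$.

Write $\langle\cdot\rangle_-$ for the average before the row is added. Jensen's inequality and Chebyshev's association inequality give
$$-\frac{\langle y_k^2\rangle_-}{2\sigma^2}\le\log\langle e^{-y_k^2/2\sigma^2}\rangle_-\le0,\qquad\langle|y_k|^j\rangle\le\langle|y_k|^j\rangle_-.\tag{7}$$
So all moments $\mathbb E\langle|y_k|^j\rangle$ are bounded. By the Efron–Stein inequality, $O(n)$ rows contribute $O(n)$ to the variance of the log partition function. Changing the number of rows by $o(n)$, or their scale by a factor $1+o(1)$, changes its mean by $o(n)$. We make such changes without comment.

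A sequence of systems has *type* $(r,\rho)$ if its overlap array converges in law, under $\mathbb E\langle\cdot\rangle$, to the array in (F3). To enforce this inside the proofs, we add $\sum_{j\ge0}\theta_j\Pi_j$ to the exponent, where
$$\Pi_0=n^{3/4}R_{11},\qquad\Pi_j=n^{3/8}(2\bar R)^{-j}\mathsf g_j(v)\quad(j\ge1).$$
The $\mathsf g_j$ are independent centered Gaussian fields with covariance $R_{12}^j$, and the $\theta_j$ are independent and uniform on $[1,2]$. This perturbation changes the expected log partition function by $O(n^{3/4})$. With $\theta$ held fixed under $\mathbb E$, put
$$\mathsf d_n(\theta)=n^{-3/4}\sum_j2^{-j}\,\mathbb E\big\langle|\Pi_j-\mathbb E\langle\Pi_j\rangle|\big\rangle .$$

**Lemma 7.** If the log partition function has variance $O(n)$ uniformly for $\theta\in[0,3]^{\mathbb N}$, then $\mathbb E_\theta\mathsf d_n=O(n^{-1/8})$. Any sequence of systems with $\mathsf d_n\to0$ has a subsequence of some type.

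**Lemma 8.** Consider a sequence of type $(r,\rho)$, and extend $\Gamma$ continuously to $\mathbb R$.

(a) For a new row, $\mathbb E\log\langle e^{-y_k^2/2\sigma^2}\rangle\to-\beta H_r(\rho)-b\xi/2$.

(b) Suppose that the system consists of $m-2$ rows with $b=1$, added to a measure independent of them. After two more such rows are added, it still has type $(r,\rho)$, and, in probability for all $l,l'$,
$$\frac{y^l\cdot y^{l'}}{m\sigma^4}-\Gamma(R_{ll'})\to0,\qquad\frac{W\cdot y^1}{m\sigma^2}\to\xi .$$

(c) Let $\mu$ be a finite nonzero measure with compact support in $\mathbb R^\ell$. Given the system, let $h(v)\in\mathbb R^\ell$ be a centered Gaussian field whose covariance at the replicas is $(\Gamma(R_{ll'})+o(1))I_\ell$ in probability. Take $N$ independent new rows with $b=1$. Suppose that $\Delta(v,\tau)$ is bounded in $L^2(\mathbb E\langle\cdot\rangle\otimes\mu)$ and that, in probability,
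$$\Delta=h(v)\cdot\tau+\Big(\lambda-\frac{\Gamma(r)}2\Big)|\tau|^2-\sum_{\text{new }k}\frac{y_k^2}{2\sigma^2}+o(1).$$
Then
$$\liminf\mathbb E\log\Big\langle\int e^\Delta d\mu\Big\rangle\ge\psi(\mu;p,\lambda)-N\big(\beta H_r(\rho)+\xi/2\big).$$

### B. The Upper Bound

For $0<\epsilon<1$, let $\Sigma(r,\epsilon)=\{v:\,||v|^2/n-r|\le\epsilon\}$.

**Proposition 9.** Fix a step path $\rho\in\mathcal Q_r$. Uniformly over finite nonzero measures $\nu$ on $\Sigma(r,\epsilon)$,
$$\frac1n\mathbb E\log\int e^{-|Av|^2/2\sigma^2}d\nu\le\frac1n\psi(\nu;p^0,0)+\frac12\int p^0\rho-H_r(\rho)+C\epsilon+o(1).$$

*Proof.* For $t\in[0,1]$, take the Gibbs measure on pairs $(v,\alpha)$ that defines $\psi(\nu;(1-t)p^0,0)$. Add the perturbation and a Poisson$(tm)$ number of rows with $b=0$. Let $F(t)$ be $1/n$ times the expected log partition function, averaged also over $\theta$. Up to $o(1)$, $F(0)$ is $\psi(\nu;p^0,0)/n$ and $F(1)$ is the left side above.

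By (3) and differentiation of the Poisson law, $F'(t)$ is the average, over $\theta$ and the number of rows, of
$$\frac mn\mathbb E\log\langle e^{-y_{\rm new}^2/2\sigma^2}\rangle+\frac12\mathbb E\langle p^0_{\alpha^1\wedge\alpha^2}R_{12}\rangle.\tag{8}$$
This quantity is bounded, and whp there are at most $2m$ rows. For any such fixed number of rows, the variance hypothesis of Lemma 7 holds: use (7) for the rows, the Gaussian Poincaré inequality for the root field and the perturbation, and (F1) for the rest of the cascade. It therefore suffices to bound (8) along sequences of type $(r',\rho')$, where $|r'-r|\le\epsilon$.

The first term tends to $-H_{r'}(\rho')$ by Lemma 8(a). By (F2), $p^0_{\alpha^1\wedge\alpha^2}$ has quantile function $p^0$. The rearrangement inequality thus bounds the upper limit of the second term by $\frac12\int p^0\rho'$. Replacing $(r',\rho')$ by $(r,\min\{\rho',r\})$ costs $C\epsilon$, by Lemma 5(c). Lemma 5(a) completes the proof. ∎

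We now restore the noise. Put
$$z=-\frac{\sqrt m\,A^{\mathsf T}W}{|W|},\qquad\bar w=\frac{|W|}{\sqrt m},\qquad\hat\xi(x)=\frac{W\cdot y}{\sigma^2\sqrt m\,|W|}=\frac{\bar w-z\cdot v/m}{\sigma^2}.$$
Splitting $y$ along $W$ and its orthogonal complement gives
$$\frac{|y|^2}{2\sigma^2}=\frac{|A^\perp v|^2}{2\sigma^2}+\frac{m\sigma^2}2\hat\xi^{\,2}.\tag{9}$$
By rotational invariance, $z$ is standard Gaussian, $A^\perp$ is an $(m-1)\times n$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries, and $z,A^\perp,W,X,S$ are independent. Moreover,
$$-\frac{m\sigma^2}2\hat\xi^{\,2}+\frac{m\sigma^2}2(\hat\xi-\xi)^2=\xi z\cdot v-m\xi\bar w+\frac{m\sigma^2\xi^2}2.$$

Apply Proposition 9 to $A^\perp$ and to the image $\nu$ of $1_{\Sigma(r,\epsilon)}e^{\xi z\cdot v+\gamma T}q_n(dx)$ under $x\mapsto v$. Comparing exponents on the shell gives
$$\psi(\nu;p^0,0)\le\psi_n(\gamma)+n(\xi^2/2-\lambda)r+C\epsilon n.$$
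Now use $\xi^2(\sigma^2+\beta r-\beta\int\rho)=\xi$, Lemma 6(a) and the Efron–Stein bound. If $\Psi$ is finite, then whp
$$\frac1n\log\int_{v\in\Sigma(r,\epsilon)}e^{-|y|^2/2\sigma^2+m\sigma^2(\hat\xi-\xi)^2/2+\gamma T}dq_n\le\mathcal P(r,\rho,\lambda)+\Psi^\gamma-\Psi+C\epsilon,\tag{10}$$
where $C$ does not depend on $\epsilon$.

### C. The Lower Bound for Independent Blocks

For $\mu$ on $\mathbb R^L$, let $\mathcal P_\mu$ be (6) with $\Psi$ replaced by $\psi(\mu;\cdot)/L$. Let $\mathcal K_\Lambda$ be the set of pairs $(\rho,\lambda)$ such that $\rho\in\mathcal Q_r$ takes values in $\Lambda^{-1}\mathbb Z$ and $|\lambda|\le\Lambda$. It is compact in $L^1\times\mathbb R$. To pass to priors with memory, we need $\Lambda$ below to be independent of the block length and of the support.

**Proposition 10.** Given $r\ge0$, $M\ge1$ and $\epsilon\in(0,1)$, there is $\Lambda$ with the following property. Let $\mu$ be compactly supported in some $\mathbb R^L$, with mass at most one. Suppose that
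$$\mu\{|\tau|^2\le ML\}\ge e^{-ML},\qquad P:=\min_{\mathcal K_\Lambda}\mathcal P_\mu(r,\cdot,\cdot)\ge-M .$$
Then, whp as $n\to\infty$ along multiples of $L$,
$$\frac1n\log\int_{\Sigma(r,\epsilon)}e^{-|W+Av|^2/2\sigma^2}d\mu^{\otimes n/L}\ge P-\epsilon .$$

*Proof.* Fix $K\ge1$ and a multiple $\ell$ of $L$. To $\mu^{\otimes n/L}$ add $m=\lfloor n/\beta\rfloor$ rows with $b=1$, the perturbation, and the penalty $-Kn(R_{11}-r)^2$. Let $a_n(\theta)$ be the expected log partition function.

*Step 1: the increment.* Write a configuration of size $n+\ell$ as $(v,\tau)$. Replacing its perturbation by that of $v$ changes the mean and covariance of the perturbation by $O(n^{-1/4})$. By Gaussian interpolation, this changes $a_{n+\ell}$ by $o(1)$. Hence
$$a_{n+\ell}-a_n=\mathbb E\log\Big\langle\int e^{\Delta}\mu^{\otimes\ell/L}(d\tau)\Big\rangle+o(1),$$
where
$$\begin{aligned}\Delta={}&\frac{e_n\,y\cdot(y-W)}{\sigma^2}-\frac{y\cdot A'\tau}{\sigma^2}-\frac{|A'\tau-e_n(y-W)|^2}{2\sigma^2}-\sum_{\text{new }k}\frac{y_k(v,\tau)^2}{2\sigma^2}\\&-2K(R_{11}-r)(|\tau|^2-\ell r)+K\ell(R_{11}-r)^2+O(1/n).\end{aligned}$$
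Here $e_n=1-\sqrt{n/(n+\ell)}\sim\ell/2n$, and $A'$ holds the $\ell$ new columns, whose entries have variance $\beta/(n+\ell)$. The number of new rows is within one of $\ell/\beta$. By (7), $\Delta$ is bounded in $L^2$. Jensen's inequality then bounds the increments below, uniformly in $\theta$.

*Step 2: its limit.* Apply Lemma 7 to the system with $m-2$ rows. To bound the $\theta$-average of the increments below, it suffices to treat subsequences on which this system has a type $(r',\rho)$ and the number of new rows is constant. Let $\xi,\Gamma,p$ correspond to $(r',\rho)$, and set
$$d=r'-r,\qquad\kappa=\tfrac12(\Gamma(r')-\sigma^{-2}),\qquad\lambda=\kappa-2Kd .$$

By Lemmas 8(b) and 5(b), the first term of $\Delta$ tends to $\frac\ell2\int p\rho-\ell\kappa r'$. The second is $h(v)\cdot\tau$, with $h$ as in Lemma 8(c). The third tends to $-|\tau|^2/2\sigma^2$. Lemma 8(c) thus bounds the lower limit of $(a_{n+\ell}-a_n)/\ell$ below by $\mathcal B-C_\mu/\ell$, where
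$$\mathcal B=\frac{\psi(\mu;p,\lambda)}L-\lambda r+\frac12\int p\rho-\frac\xi{2\beta}-H_{r'}(\rho)+Kd^2-\kappa d .$$

*Step 3: compactness.* The constants $C_1,C_2$ below depend only on $M,r,\beta,\sigma$. Restriction to $\{|\tau|^2\le ML\}$ and Jensen's inequality give
$$\psi(\mu;p,\lambda)/L\ge-M(1+|\lambda|+\|p\|_\infty).$$
Each of $\|p\|_\infty$, $|\kappa|$, $\xi$ and $H_{r'}$ is $O(1+r')$. Therefore
$$\mathcal B\ge Kd^2-C_1(1+K|d|+d^2).$$
Take $K\ge2C_1$. If $|d|\ge2C_1+1$, then $\mathcal B\ge0\ge\mathcal P_\mu(r,0,0)\ge P$, the middle inequality being Jensen's.

Otherwise, round $\min\{\rho,r\}$ down to a path $\tilde\rho\in\mathcal Q_r$ with values in $\Lambda^{-1}\mathbb Z$. Let $\tilde p$ be its field path, and put $\tilde\lambda=\lambda-\|p-\tilde p\|_\infty/2$. If $\Lambda$ is large in terms of $K$ and $C_1$, then $(\tilde\rho,\tilde\lambda)\in\mathcal K_\Lambda$. By (4) and Lemma 5(c),
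$$\mathcal B\ge P+Kd^2-C_2(|d|+1/\Lambda)\ge P-\frac{C_2^2}{4K}-\frac{C_2}\Lambda .$$
Choose $K\ge(M+2)/\epsilon^2$, and then $\Lambda$, so large that this is at least $P-\epsilon/2$.

Sum the increments, remove the perturbation, and let $\ell\to\infty$. By the variance bound, the penalized partition function is whp at least $e^{n(P-3\epsilon/4)}$. The complement of $\Sigma(r,\epsilon)$ contributes at most $e^{-n(M+2)}$ to it. The proposition follows. ∎

### D. Proof of Theorem 1

Let $Z_n(r,\epsilon)$ be the part of $Z_n$ with $v\in\Sigma(r,\epsilon)$. If $t>\mathcal P(r)$, then (10) gives $\frac1n\log Z_n(r,\epsilon)\le t$ whp for small $\epsilon$. Now fix $t<\mathcal P(r)$ and $\epsilon\in(0,1/2)$. We show that
$$\frac1n\log Z_n(r,2\epsilon)\ge t-2\epsilon\quad\text{whp}.\tag{11}$$

*Choice of a block measure.* Take $M>\max\{1,|t|,\log(1/c_1),\mathbb EV_1^2\}$, and take $\Lambda$ from Proposition 10. Each $\Psi_B$ is continuous, by (3). Lemma 6(a) and compactness give a $B$ for which (6), with $\Psi_B$ in place of $\Psi$, exceeds $t$ on $\mathcal K_\Lambda$.

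Put $\ell=L+g$ and $\omega=(\sqrt{S_i}X_i,\sqrt{S_i})_{i\le L}$. Let $q_L^B$ be the restriction of $q_L$ to $[-B,B]^L$, and let $\mu_\omega$ be its image under $x\mapsto(v,0)\in\mathbb R^\ell$. The functions $\mathbb E\psi(\mu_\omega;\cdot)/\ell$ are uniformly Lipschitz, so they converge to $\Psi_B$ uniformly on $\mathcal K_\Lambda$ as $L\to\infty$.

Fix a large $L$ and a small $\delta>0$. The law of large numbers, applied to independent copies of $\omega$, provides values $\omega^1,\dots,\omega^{N_0}$ with two properties:

- Their empirical law is within $\delta$ of the law of $\omega$ in the Wasserstein distance $W_2$.
- The measure $\mu=\bigotimes_j\mu_{\omega^j}$ satisfies the hypotheses of Proposition 10, with $P\ge t$.

*Placing the blocks.* Cut $\{1,\dots,n\}$ into $\ell$ nearly equal segments. In the $j$th segment, place blocks of length $L$ at starting points congruent to $j$ modulo $\ell$. Omit $O(1)$ blocks, so that at least $2g+1$ letters are free at each end of each segment and the number $N$ of blocks is a multiple of $N_0$.

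Birkhoff's theorem for the $\ell$-fold shift gives a limit for block averages in each segment. The mean of these $\ell$ limits is invariant under the unit shift, so it equals the expectation. Hence the empirical law of the block data converges in $W_2$ to the law of $\omega$. For large $n$, we can therefore match the blocks in equal proportions to $\omega^1,\dots,\omega^{N_0}$, with mean square error at most $4\delta^2$.

*Comparison.* By iteration of (M), $q_n$ dominates a measure $\tilde q$ under which all letters outside the blocks lie in $[-B_0,B_0]$, and whose marginal on the blocks is $c^Ne^{O(1)}(q_L^B)^{\otimes N}$. Define $v'$ like $v$, using the matched data inside the blocks and zero outside. On the support of $\tilde q$,
$$|v-v'|^2/n\le(g/\ell)\,\mathbb EV_1^2+4(1+B^2)\delta^2+o(1).$$
The image of $\tilde q$ under $v'$ is $c^Ne^{O(1)}\mu^{\otimes N/N_0}$, up to $O(1)$ zero coordinates and a permutation independent of $(A,W)$.

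Whp $\|A\|+|W|/\sqrt n\le C$. For $v'\in\Sigma(r,\epsilon)$ and $|v-v'|\le\sqrt n$, passing from $v'$ to $v$ then changes $|v|^2$ and $|y|^2$ by at most $C(r)\sqrt n\,|v-v'|$. Proposition 10 gives (11) if $L$ is large and $\delta$ is small.

*Conclusion.* The two shell bounds imply that $\mathcal P$ is upper semicontinuous. Also
$$\mathbb E_Ae^{-|y|^2/2\sigma^2}\le\big(1+|v|^2/(m\sigma^2)\big)^{-m/2}.$$
So, for any $a$, the region $R_{11}>R$ contributes whp at most $e^{-an}$ when $R$ is large. By (11), $\mathcal P(r)\to-\infty$ as $r\to\infty$.

Let $\bar q$ be $q_n$ conditioned on $[-B_0,B_0]^n$. Jensen's inequality gives
$$0\le-\frac1n\log Z_n\le\log\frac1{c_1}+\frac1{2\sigma^2n}\int|y|^2d\bar q.$$
Given $(X,S)$, the right side has $L^2$ norm at most $C(1+n^{-1}\sum V_i^2)$, so it is uniformly integrable. A finite cover of $[0,R]$ by shells now shows that $\max\mathcal P$ is finite and that $\frac1n\log Z_n\to\max\mathcal P$ in $L^1$. Covering the complement of a neighborhood of the maximizers proves the negligibility statement.

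In the matched case, $\mathbb E\mathcal F_n$ is the normalized differential entropy of $Y$ given $\Phi$, which gives the mutual information. Appendix C treats non-Gaussian matrices. ∎

### E. Proof of Theorem 2

By Theorem 1, $R_{11}$ concentrates at $r_*$. Suppose that $\mathcal P(r_*,\rho,\lambda)<\mathcal P(r_*)+\delta$. For small $\epsilon$, Theorem 1 and (10) give, whp,
$$\frac1n\log\big\langle1_{\Sigma(r_*,\epsilon)}\,e^{m\sigma^2(\hat\xi-\xi)^2/2+\gamma T}\big\rangle\le\delta+\Psi^\gamma-\Psi.\tag{12}$$
With $\gamma=0$, this shows that $\{|\hat\xi-\xi|>2\sqrt{\beta\delta}/\sigma\}$ is negligible. Hence the values $\xi^{(k)}$ along the minimizing sequence converge to some $\xi_*\ge(\sigma^2+\beta r_*)^{-1}$, and $\hat\xi$ concentrates at $\xi_*$. By the definition of $\xi$, the limit $\mathcal E$ exists and $\xi_*^{-1}=\sigma^2+\beta(r_*-\mathcal E)$.

By (9), the gradient in $z$ of the posterior exponent is $\hat\xi v$. Since $z\cdot v/m=\bar w-\sigma^2\hat\xi$, Gaussian integration by parts gives, conditionally on $(X,S)$,
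$$\mathbb E\langle\bar w-\sigma^2\hat\xi\rangle=\frac nm\,\mathbb E\big\langle\hat\xi(x^1)R_{11}-\hat\xi(x^2)R_{12}\big\rangle.\tag{13}$$
The overlaps are bounded by $n^{-1}\sum V_i^2$, which converges in $L^1$ to a constant. On the event that this average is at most $\mathbb EV_1^2+1$, we have $|\hat\xi|\le C(\bar w+|z|/\sqrt n)$. We may therefore pass to the limit on this event, and its complement contributes $o(1)$ to the expected overlaps. This gives
$$1-\sigma^2\xi_*=\beta\xi_*\,\mathbb E\langle R_{11}-R_{12}\rangle+o(1).\tag{14}$$
Thus $\mathbb E\langle R_{12}\rangle\to\mathcal E$ and $\mathbb E\langle R_{11}-R_{12}\rangle\to r_*-\mathcal E$. These are the two quantities in the theorem. ∎

### F. Proof of Theorem 3

By (12), Lemma 6(b) and Chernoff's bound, for $0<\gamma\le1$ the set
$$\{|T/n-\bar T|>2\delta/\gamma+C\gamma^{\delta_0/2}\}$$
is negligible. The constants do not depend on $(\rho,\lambda)$. Letting $\delta\to0$ and then $\gamma\to0$ shows that both limits below exist and are equal:
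$$\lim_n\mathbb E\langle T\rangle/n=\lim_k\bar T^{(k)}.\tag{15}$$

Choose a site $i$ uniformly. Let $\nu$ be the posterior law of $x_i$, and let $\nu^0$ be this law with $z_i$ set to zero in (9). Then $z_i$ is independent of $(X_i,S_i,\nu^0)$. Setting $z_i$ to zero multiplies the weights by
$$\exp\big(-\hat\xi z_iv_i-z_i^2v_i^2/(2m\sigma^2)\big).$$
The variables $z_i$, $V_i$ and $\sup_x|\hat\xi|$ are tight, and $\hat\xi$ concentrates at $\xi_*$. Write $\mathsf T_t$ for the normalized tilt by $e^{tx}$. It follows that every limit law of $(X_i,S_i,z_i,\nu^0,\nu)$ satisfies
$$\nu=\mathsf T_{-\xi_*\sqrt S z}\,\nu^0,\qquad z\sim\mathcal N(0,1)\text{ independent of }(X,S,\nu^0).\tag{16}$$
In the rest of this proof, $X,S,z$ are scalars.

The decoupled posterior satisfies (16) exactly, with $\xi^{(k)}$ in place of $\xi_*$. So its limit laws, as $n\to\infty$ and then $k\to\infty$, satisfy (16) too. It suffices to show that all limit laws of either kind have the same moments $\mathbb E[\phi(X,S)\nu(x^j)\nu(x)^l]$.

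By (15), applied to all bounded continuous $\varphi$, these laws have the same function $\mathbb E[\nu(x^j)\mid X,S,z]$. We have $\xi_*\sqrt S>0$, and $z$ has a positive density. By (16) and continuity in $t$, the laws therefore have the same $\mathbb E[\mathsf T_t\nu^0(x^j)\mid X,S]$ for every $t$. Averaging over $z$, they have the same functions
$$t\longmapsto\mathbb E\big[\phi(X,S)\,\mathsf T_t\nu(x^j)\big],\qquad j\ge0.\tag{17}$$

The value at $t=0$ settles $l=0$. The first derivative of $\mathsf T_t\nu(x^j)$ at $0$ is $\nu(x^{j+1})-\nu(x^j)\nu(x)$, which settles $l=1$ and $(j,l)=(0,2)$. For $j=1$, the second derivative is $\nu(x^3)-3\nu(x^2)\nu(x)+2\nu(x)^3$, which settles the remaining cases with $j+l\le3$.

For an alphabet $\{x_-,x_+\}$, put $\pi=\nu\{x_+\}$ and $u=e^{t(x_+-x_-)}$. If $|1-u|<1$, then
$$\mathsf T_t\nu\{x_+\}=u\sum_{l\ge0}(1-u)^l\pi^{l+1}.$$
So (17) determines $\mathbb E[\phi\,\pi^l]$ for every $l$, and hence every joint moment. ∎

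### G. Proof of Theorem 4

*Concentration of the residual.* Theorem 1, applied to all power levels and all $\sigma$, shows that
$$\frac1n\log\int e^{-a|Av|^2/2-b\,W\cdot Av}dq_n$$
converges in probability to a convex function $F(a,b)$ on $(0,\infty)^2$. Also $F(s,\sqrt s)=-\mathcal I(s)$. Since $F$ is locally Lipschitz, $t\mapsto F(1+t,1+t/2)$ has derivative $-\mathcal I'(1)$ at $0$. By Chernoff's bound, $(|y|^2-W\cdot y)/2n$ concentrates at $\mathcal I'(1)$.

In a matched model, $X$ and the replicas are exchangeable given the data. So $y$ has the law of $W$, and $|y|^2/m$ concentrates at $1$. Hence $W\cdot y/m$ and $\hat\xi$ concentrate at $\eta$. The derivation of (14) now gives $\eta>0$ and
$$\eta^{-1}=1+\beta\lim\mathbb E\langle R_{11}-R_{12}\rangle.\tag{18}$$

*Removing a window.* Fix a window $I$ of $L$ consecutive sites. The estimates below are uniform in its position. Put $y_-=y-A_Iv_I$, and let $\langle\cdot\rangle_-$ have weights $e^{-|y_-|^2/2}q_n(dx)$. This is the matched posterior for the data $Y-\Phi_IX_I$, and it is independent of $A_I$.

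Whp the two exponents differ by $o(n)$, uniformly in $x$. So $W\cdot y_-/m$ concentrates at $\eta$ under $\langle\cdot\rangle_-$ as well. Exchangeability gives $y_-^1\cdot y_-^2/m\to\eta$ and $|y_-^1|^2/m\to1$ in $L^1$.

Let $h=-A_I^{\mathsf T}y_-$ and $\bar h=\langle h\rangle_-$. Given everything except $A_I$, the vector $(\bar h,h^1-\bar h,h^2-\bar h)$ is Gaussian. Its covariance tends in probability to $\operatorname{diag}(\eta,1-\eta,1-\eta)\otimes I_L$. Also $A_I^{\mathsf T}A_I\to I_L$. Replace $|A_Iv_I|^2$ by $|v_I|^2$, and compute second moments in $A_I$ on the event that $(V_i)_{i\in I}$ and $\sup_x|y_-|/\sqrt n$ are bounded. This shows that, for bounded $f$,
$$\big\langle f(x_I)e^{h\cdot v_I-|A_Iv_I|^2/2}\big\rangle_--\big\langle f(x_I)e^{\bar h\cdot v_I-\eta|v_I|^2/2}\big\rangle_-\to0\quad\text{in probability}.$$

For $f=1$ the second term is bounded away from zero in probability. Its weight is proportional to the likelihood of $U_I=S_I^{1/2}X_I-\bar h/\eta$ in white noise of variance $1/\eta$. Thus posterior averages of functions of $x_I$ are asymptotically those of a white-noise posterior $\nu'$, whose prior is the law of $x_I$ under $\langle\cdot\rangle_-$.

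*Forgetting the boundary.* By (M+), this prior lies between $c^4q_L$ and $c^{-4}q_L$. So $\nu'\le c^{-8}\nu$, where $\nu$ is the white-noise posterior with prior $q_L$. For $T=\sum_{i\in I}\pm x_i^j$, the Cauchy–Schwarz inequality and Lemma 6(b) give
$$|\nu'(T)-\nu(T)|\le c^{-4}\operatorname{Var}_\nu(T)^{1/2}\le CL^{1-\delta_0/2}.$$
Optimizing the signs gives $L^{-1}\sum_{i\in I}|\nu'(x_i^j)-\nu(x_i^j)|\le CL^{-\delta_0/2}$.

Now average over windows, first for bounded $\phi$ and then by truncation. We find that $\limsup_n|\mathsf M_n-\mathsf M_L^{\rm white}|\to0$ as $L\to\infty$, where $\mathsf M_L^{\rm white}$ is the joint moment of the white-noise channel of length $L$. By stationarity and martingale convergence, $\mathsf M_L^{\rm white}$ tends to the stated limit. Taking $\phi(X,S)=S$ in these moments and using (18) gives the equation for $\eta$. ∎

## Appendix A: Proofs of Lemmas 7 and 8

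*Proof of Lemma 7.* We follow [17, Sec. 3.2]. Let $\mathcal L$ be the log partition function as a function of $\theta_j$. Then $\mathcal L'=\langle\Pi_j\rangle$, and $\mathcal L''$ is the Gibbs variance of $\Pi_j$. We have $|\mathbb E\mathcal L'|\le Cn^{3/4}$ on $[0,3]$, by integration by parts when $j\ge1$. Hence $\int_1^2\mathbb E\mathcal L''\le Cn^{3/4}$.

For $0<e\le1$, convexity and the variance hypothesis give
$$\mathbb E|\mathcal L'-\mathbb E\mathcal L'|\le\mathbb E\mathcal L'(\theta_j+e)-\mathbb E\mathcal L'(\theta_j-e)+C\sqrt n/e .$$
With $e=n^{-1/8}$, the integral of the right side over $[1,2]$ is $O(n^{5/8})$. This proves the first assertion.

If $\mathsf d_n\to0$, the term $j=0$ makes $R_{11}$ asymptotically constant. For $j\ge1$, integrate by parts in
$$\mathbb E\langle F\,\Pi_j(v^1)\rangle-\mathbb E\langle F\rangle\,\mathbb E\langle\Pi_j\rangle=o(n^{3/4}).$$
The terms with $R_{11}^j$ cancel in the limit, leaving (2) for every subsequential limit. Now apply (F3). ∎

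*Proof of Lemma 8.* Given the overlaps, the values of new Gaussian fields at the replicas are Gaussian. Their joint law with the overlaps therefore has the same limit as for cascades whose step paths tend to $\rho$. On a cascade, each replica receives an extra independent Gaussian variable to bring its variance to the diagonal value.

Mixed moments of Gibbs averages involve finitely many replicas. Hence Gibbs averages of bounded continuous functions have the same joint limit law for the systems and for the cascades. By (7), the normalizing factors of added rows have logarithms bounded in $L^2$, and polynomials in the $y_k$ and $W_k$ are uniformly integrable. So we may compute on cascades.

(a) Put $\rho_{J+1}=r$ and $D_j=D(\rho_j)$. Then $D_{J+1}=\sigma^2$ and $D_{j-1}=D_j+\beta\zeta_j(\rho_j-\rho_{j-1})$. Run (1) from $-y^2/2\sigma^2$ at level $J+1$, with variances $\beta(\rho_j-\rho_{j-1})$. Gaussian integration gives
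$$f_j(y)=-\frac{y^2}{2D_j}-\frac\beta2\int_{\rho_j}^r\frac{dt}{D(t)} .$$
The root variable has variance $b+\beta\rho_0$, and $D$ is constant on $[0,\rho_0]$. This proves (a).

(b) The type is preserved, by (F2). Let $(y_{(j)})$ be the chain of (F2) for one row. Given $y_{(j-1)}$, the variable $y_{(j)}$ is Gaussian with mean $y_{(j-1)}D_j/D_{j-1}$ and variance $\beta(\rho_j-\rho_{j-1})D_j/D_{j-1}$. So $y_{(j)}/D_j$ is a martingale with second moment $\Gamma(\rho_j)$. Consequently each of
$$\frac{y_k^1y_k^2}{\sigma^4}-\Gamma(R_{12}),\qquad\frac{(y_k^1)^2}{\sigma^4}-\Gamma(r),\qquad\frac{W_ky_k^1}{\sigma^2}-\xi$$
has mean zero given $\alpha^1\wedge\alpha^2$. Call any one of them $\chi_k$.

For two rows the recursion splits into a sum, so their chains are independent given $\alpha^1\wedge\alpha^2$. Hence $\mathbb E\langle\chi_{m-1}\chi_m\rangle\to0$ in the full system. Symmetry of the rows gives $\mathbb E\langle(m^{-1}\sum_k\chi_k)^2\rangle\to0$, which is (b).

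(c) Replace $\Delta$ by $\min\{\Delta,M\}$, which can only lower the left side. The logarithm is then bounded in $L^2$, by Jensen's inequality, so its expectation has the same limit as on cascades. On cascades $e^\Delta$ is also bounded in $L^2$, so the truncation can be removed uniformly as $M\to\infty$.

Integrating the extra Gaussian variable of $h$ gives the factor $e^{(\Gamma(r)-p_J)|\tau|^2/2}$. The recursion is additive over $h$ and the new rows. Part (a) and the continuity of $\psi$ now give (c). ∎

## Appendix B: Proof of Lemma 6

(a) The recursion (1) is monotone, is additive over disjoint sets of coordinates, and dominates the plain expectation. By monotone convergence, the mean formula in (F1) also holds for unbounded alphabets, with $+\infty$ allowed. Apply (M), and bound $|v_i|$ by $V_i$ in the gap. This gives
$$\psi_{n_1+g+n_2}\ge\psi_{n_1}+\psi'_{n_2}+\log c-C\sum_{i\in\text{gap}}(1+z_i^2+V_i^2),\tag{19}$$
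where $\psi'_{n_2}$ uses the last $n_2$ sites. Restriction to $[-B_0,B_0]^n$ shows that the negative parts are integrable. By Fekete's lemma,
$$\Psi^\gamma=\sup_L\frac{\mathbb E\psi_L-C'}{L+g},$$
where $C'$ is the expected loss in (19). The same formula, with the same $C'$, holds for the restricted priors. Interchanging the suprema over $L$ and $B$ gives $\Psi_B\uparrow\Psi$.

Suppose that $\Psi^\gamma$ is finite. Iterate (19) with blocks of length $L$, and average over the $L+g$ possible offsets. By the ergodic theorem, this bounds $\psi_n/n$ below by a variable that tends in $L^1$ to $(\mathbb E\psi_L-C')/(L+g)$. Hence $\mathbb E(\psi_n/n-\Psi^\gamma)_-\to0$. Since the means converge, $L^1$ convergence follows.

(b) Condition on $(X,S,z)$ and the root field. Let $E(h,x)$ be the exponent in (5) plus $\gamma T$, and take $f=\log\int e^E dq_n$ in (1). By (F2), the branch fields and one sample $x$ have joint density
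$$\exp\Big(E(h_J,x)-\sum_{j=0}^J(\zeta_{j+1}-\zeta_j)f_j(h_j)\Big)$$
with respect to the Gaussian law times $q_n$.

Cut the sites into a left and a right interval. The function $E$ is additive across the cut. By (M+), each $f_j$ is additive up to $\log(1/c)$. The coefficients $\zeta_{j+1}-\zeta_j$ sum to one, so the law of $x$ is within a factor $c^{\pm2}$ of a product law, whatever $J$ is. It is therefore at least $c^6$ times the product of its own left and right marginals.

As is standard for mixing sequences [21], this bounds by $1-c^6$ the correlation between any function of the left part and any function of the right part. For adjacent intervals, the partial sums of $T$ thus satisfy
$$\operatorname{Var}T_{I\cup I'}\le(2-c^6)(\operatorname{Var}T_I+\operatorname{Var}T_{I'}).$$
Define $\delta_0$ by $2-c^6=2^{1-\delta_0}$. Repeated halving gives $\operatorname{Var}T\le2n^{2-\delta_0}$. The argument allows site-dependent summands, so it proves the last assertion of (b).

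The law of total variance now gives $(\mathbb E\psi_n)''(\gamma)\le2n^{2-\delta_0}$. Two-sided approximate additivity gives $|\mathbb E\psi_n(\gamma)-n\Psi^\gamma|\le\log(1/c)$. Hence, for every $n$,
$$\Psi^\gamma+\Psi^{-\gamma}-2\Psi\le\frac{4\log(1/c)}n+2n^{1-\delta_0}\gamma^2 .$$
With $n=\lceil|\gamma|^{-2/(2-\delta_0)}\rceil$, the right side is at most $C|\gamma|^{1+\delta_0/2}$. So the convex function $\gamma\mapsto\Psi^\gamma$ is differentiable at $0$. Its derivative $\bar T$ is the limit of $(\mathbb E\psi_n)'(0)/n$, and $\Psi^{-\gamma}\ge\Psi-\gamma\bar T$ gives the stated inequality. ∎

## Appendix C: Extension to Non-Gaussian Matrices

We use Lindeberg's method, as in [19]. Let the postulated alphabet be bounded, so that $|v_i|\le V_i$, and condition on $(X,S)$. Almost surely, $\sum_{i\le n}V_i^2=O(n)$ and $\max_{i\le n}V_i=o(\sqrt n)$.

The third derivative of $\log Z_n$ in $\sqrt mA_{ki}$ is at most $Cm^{-3/2}V_i^3\langle1+|y_k|^3\rangle$ in absolute value. By (7), we may replace the bracket by the one without row $k$, which is independent of that row. The expected Taylor remainder for replacing this entry by a Gaussian one is therefore at most $Cm^{-3/2}V_i^3$. The total change in the conditional mean of $\log Z_n$ is at most $Cm^{-1/2}\sum_iV_i^3=o(n)$.

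The Efron–Stein and uniform integrability bounds use only moments of the entries. The argument also applies when $q_n$ is restricted to a set determined by $(X,S)$. All assertions of Theorem 1 therefore carry over. ∎
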